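\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,tcolorbox,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\lev}{lev}

\title{\bf The price of independent smoothing in block-structured minimization of Lipschitz continuous functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

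\begin{abstract}
Let $f$ be an $L_0$-Lipschitz, expectation-valued function, to be minimized over a Cartesian product of $b$ closed convex sets in $\R^n$. A Goldstein stationary point is essentially a stationary point of a smoothing $\E[f(\x+u)]$ in which the law of the perturbation $u$, with $\|u\|\le\eta$, can be chosen freely. With this freedom, accuracy $\epsilon$ is known to be attainable in a number of mini-batch iterations that is polynomial in $1/\epsilon$ and free of $n$. We show that this is no longer so if the blocks of $u$ must be independent, as they are in a mixed strategy profile, even though their laws remain arbitrary. (i) Fix $\gamma\in(0,1/2)$. For two blocks of equal, large dimension, polynomial batch sizes, and $\epsilon\le c_\gamma L_0/\ln^2 n$, every randomized method needs more than $n^{1/2-\gamma}$ iterations. One fixed smoothing achieves $\mathcal O(\sqrt n\,\eta^{-1}\epsilon^{-2})$, so the exponent $1/2$ is sharp. (ii) An iteration bound free of $n$ does exist, and we give a zeroth-order method that attains one. However, for fixed $b\ge2$, polynomial batch sizes, and small $\epsilon$, the best such bound is a tower of exponentials in $L_0/\epsilon$ whose height is between $b-1$ and $b+1$. The lower bounds use instances with initial gap at most $L_0\eta$ and no constraints, and they hold even with exact gradients.
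\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:prob}
\min_{\x}\ f(\x)\triangleq\E[\tilde f(\x,\omega)]\qquad\text{subject to}\qquad \x\in\X\triangleq\textstyle\prod_{i=1}^b\X_i ,
\end{equation}
in which each $\X_i\subseteq\R^{n_i}$ is closed and convex, $n=\sum_i n_i$, and $f$ is Lipschitz continuous but need not be smooth or convex. Shanbhag and Yousefian~\cite{SY} replace $f$ by its average over a ball of radius $\eta$ and apply a mini-batch block method to the smoothed problem. Their iteration bound grows polynomially with $n$. We ask whether a better way of smoothing can remove this growth when each block has to supply its own randomness. Three lines of work bear on the question.

\medskip
\noindent{\em (a) Goldstein stationarity.} A point is $(\eta,\epsilon)$-stationary in the sense of Goldstein~\cite{Gold} if some convex combination of gradients taken within distance $\eta$ has norm at most $\epsilon$. Zhang et al.~\cite{Zhang} gave a dimension-free bound of order $\eta^{-1}\epsilon^{-3}$ for finding such points. Cutkosky et al.~\cite{CMO} obtained the same order with stochastic gradients, and Buzaglo and Kornowski~\cite{BK} did so under convex constraints, up to a logarithm. Kornowski~\cite{K26} proved a matching lower bound for zero-respecting methods with exact gradients. Dimension-free bounds require a randomized algorithm~\cite{Jordan}, and getting close to a point with a small gradient can take exponentially many queries in $n$~\cite{KS22}.

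\smallskip
\noindent{\em (b) Smoothing and zeroth-order methods.} Methods that solve one fixed smoothed problem~\cite{NS,SY,LZJ} pay for the Lipschitz constant of its gradient. Kornowski and Shamir~\cite{KS22} showed that efficient smoothing procedures cannot make this constant much smaller than order $\sqrt n$. That obstacle can be bypassed: the same authors~\cite{KS24} removed the factor $\sqrt n$ by averaging smoothed gradients along a trajectory, and their evaluation count is optimal~\cite{XY}. The design of smoothing distributions that mitigate dimension dependence remains an active subject~\cite{WCS}.

\smallskip
\noindent{\em (c) Games.} When the blocks belong to different decision makers, \eqref{eq:prob} is a game with a common cost. Xiao~\cite{Xiao} applies randomized smoothing to nonsmooth potential games, and \cite{GE} studies a Goldstein-type equilibrium for two players in the original strategy space. For finite games with many players, independent randomization is known to be exponentially more costly than correlated randomization in terms of payoff queries~\cite{Bab}.

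\smallskip
\noindent{\em Motivation.} In~\cite{SY}, smoothing is proposed as an alternative to Goldstein's notion. The two can be described in the same terms. Each asks that $\E[\nabla f(\x+u)]$ be small, where smoothing fixes the law of $u$ in advance and Goldstein's notion allows any law on $\eta\Ball$. The dimension-free methods use a law spread along their own trajectory, which correlates all the blocks. Such a law cannot be implemented by agents who randomize privately. The natural notion for a Cartesian problem lies in between: the blocks of $u$ are independent, and their laws are otherwise free.

\begin{tcolorbox}
{\em How many iterations does it take to reach stationarity if the smoothing may be chosen in any way that perturbs the blocks independently?}
\end{tcolorbox}

\noindent{\em Contributions.} An iteration is one mini-batch of oracle calls. The upper bounds below use noisy function values and allow constraints. The lower bounds apply to all randomized methods with exact values and gradients, on unconstrained instances with initial gap at most $L_0\eta$. They hold even if the method outputs only a point and the smoothing is chosen afterwards with full knowledge of $f$.

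\smallskip
\noindent(i) {\em Two blocks bring back the factor $\sqrt n$.} Fix $\gamma\in(0,1/2)$. For two blocks of comparable, large dimension and batches of size at most $\exp(n^{\gamma/2})$, accuracy $c_\gamma L_0/\ln^2n$ requires more than $n^{1/2-\gamma}$ iterations (Theorem~\ref{thm:sqrt}). Goldstein stationarity at the same accuracy and gap takes only polylogarithmically many. A fixed smoothing attains the exponent $1/2$ (Proposition~\ref{prop:fixed}), so no adaptive choice of independent perturbations can improve it.

\smallskip
\noindent(ii) {\em The dimension-free complexity is a tower.} We give a method whose iteration count does not depend on $n$ and is a tower of $b+1$ exponentials (Theorem~\ref{thm:upper}). For $b\ge2$, small $\epsilon$, and dimensions that are large relative to the logarithm of the batch size, a tower of $b-1$ exponentials is necessary (Theorem~\ref{thm:tower}). A tower of this height remains necessary if the blocks share a random signal with $(L_0/\epsilon)^{2-\gamma}$ values.

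\smallskip
Several tools are borrowed. Hiding a chain of coordinates by a random rotation follows~\cite{Nem,CDHS}. Monotone hard functions appear in~\cite{CDHS,K26}, and recursively nested chains in~\cite{XY}. Lemma~\ref{lem:interior} adapts the interior-point recursion of private and replicable learning~\cite{BNSV,ILPS} to samples that are not identically distributed, and our use of Ramsey's theorem is in the spirit of~\cite{ALMM}. What is new here is the link between that combinatorial problem and stationarity, in both directions.

\smallskip
\noindent{\bf Notation.} The $i$th block of $\x$ is $\x^{(i)}$, and $\Ball$ is the closed Euclidean unit ball. The symbols $\Pi_\X$ and $\Nc_\X$ stand for projection and normal cone. We put $[s]_+=\max\{s,0\}$ and $\clip(s,a)=\max\{-a,\min\{s,a\}\}$. Towers are defined by $\exp_0(s)=s$ and $\exp_{j+1}(s)=2^{\exp_j(s)}$. The letter $C$ denotes absolute constants.

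\section{Stationarity and block smoothing}
\begin{assumption}[{\bf Problem class}]\label{ass}\em
The function $f$ is $L_0$-Lipschitz on $\R^n$. A point $\x_0\in\X$ with $f(\x_0)-\inf_\X f\le\Delta$ is given. For every $\x$, the sample $\tilde f(\x,\omega)$ has mean $f(\x)$ and variance at most $\nu^2$.
\end{assumption}

A {\em kernel} is an absolutely continuous probability measure $\mu$ on $\eta\Ball$. It is a {\em product kernel} if the blocks of $u\sim\mu$ are independent. The smoothed function $f_\mu(\x)\triangleq\E_{u\sim\mu}[f(\x+u)]$ is $C^1$, and $\nabla f_\mu(\x)=\E[\nabla f(\x+u)]$.

\begin{definition}[{\bf The block residual}]\em
For $\x\in\X$ and an integer $m\ge1$, let
\[
\res_{\eta,m}(\x)\triangleq\inf_\mu\ \dist\big(0,\nabla f_\mu(\x)+\Nc_\X(\x)\big),
\]
where $\mu$ ranges over mixtures of at most $m$ product kernels. We write $\res_\eta\triangleq\res_{\eta,1}$.
\end{definition}

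The vector $\nabla f_\mu(\x)$ belongs to the Goldstein subdifferential of radius $\eta$, so a small residual implies Goldstein stationarity. If a product kernel makes the distance at most $\epsilon$, then $\x+u$ is an approximate first-order equilibrium in mixed strategies: no block can lower the expected cost at a rate above $\epsilon$ by a feasible shift of its nominal decision. The parameter $m$ allows a shared signal with $m$ values.

\begin{definition}[{\bf Methods}]\em
A method with batch size $Q$ knows $\X$, $\x_0$, and the problem constants. In each iteration it selects at most $Q$ points of $\R^n$, using earlier replies and its own random bits, and receives the replies at these points. It finally outputs a point of $\X$. In our upper bounds, the replies are values of $\tilde f$ on fresh samples. In our lower bounds, they are the exact value and the Clarke subdifferential of $f$.
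\end{definition}

We need perturbations that smooth along a chosen subspace. Let $E=\prod_iE^{(i)}$ be a product of subspaces with $\dim E\le D$, and let $P$ be the orthogonal projection onto $E$. Take an orthonormal basis $(e_j)$ of $E$ in which every vector lies in a single block. The {\em cosine perturbation} with parameters $(E,\rho,D)$ is
\[
\xi=\frac{\rho}{\sqrt D}\sum_j\zeta_je_j,
\]
where the $\zeta_j$ are independent with density $\cos^2(\pi s/2)$ on $[-1,1]$. Its blocks are independent, and $\|\xi\|\le\rho$.

\begin{lemma}[{\bf Properties of cosine smoothing}]\label{lem:cos}\em
(i) Let $\phi$ be $L$-Lipschitz, and suppose that $\phi$ is $C^1$ or that $E=\R^n$. Then for all $\x,\y\in\R^n$,
\[
\big\|P\,\E[\nabla\phi(\x+\xi)-\nabla\phi(\y+\xi)]\big\|\le\frac{\pi\sqrt D\,L}{\rho}\|\x-\y\|.
\]
(ii) Let Assumption~\ref{ass} hold, and let $\mu_0$ be the law of the cosine perturbation with parameters $(\R^n,\rho,n)$. Suppose a method adaptively requests at most $J$ vectors of the form $\E[\nabla f_{\mu_0}(Y)]$, where it can sample the bounded random vector $Y$. With one batch of $\mathcal O(1+Jn^2(L_0+\nu/\rho)^2\alpha^{-2})$ function evaluations per request, all estimates have error at most $\alpha$ with probability at least $2/3$.
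\end{lemma}
\begin{proof}
Let $S=\frac{\pi\sqrt D}{\rho}\sum_j\tan(\pi\zeta_j/2)e_j$. Integration by parts gives $P\,\E[\nabla\phi(\x+\xi)]=\E[\phi(\x+\xi)S]$. Also $\E[S]=0$ and $\E[(S^Te)^2]=\pi^2D/\rho^2$ for every unit vector $e\in E$. The Cauchy--Schwarz inequality now yields (i).

For (ii), draw $Y$, $\xi$, and $\omega$ independently. The vector $(\tilde f(Y+\xi,\omega)-\tilde f(Y,\omega))S$ has the requested mean, and its second moment is at most $\pi^2n^2(L_0+2\nu/\rho)^2$. Average independent copies, and apply Chebyshev's inequality and a union bound.
\end{proof}

The following benchmark is the standard analysis of a fixed smoothing, as in~\cite{SY,LZJ}, applied to a product kernel.

\begin{proposition}[{\bf A fixed product kernel}]\label{prop:fixed}\em
Let Assumption~\ref{ass} hold and $0<\epsilon<L_0$. For any block partition, a point with $\res_\eta\le\epsilon$ can be found with probability at least $2/3$ in $\mathcal O\big(\sqrt n\,L_0(\Delta+L_0\eta)\eta^{-1}\epsilon^{-2}\big)$ iterations, with batch size polynomial in $n$.
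\end{proposition}
\begin{proof}
Take $\mu_0$ as in Lemma~\ref{lem:cos}(ii) with $\rho=\eta$. Then $\nabla f_{\mu_0}$ is Lipschitz with constant $\beta=\pi\sqrt nL_0/\eta$. Using estimates $\hat g$ with error at most $\epsilon/12$, iterate $\x^+=\Pi_\X[\x-\hat g/\beta]$ and put $G=\beta\|\x^+-\x\|$. The descent lemma gives
\[
f_{\mu_0}(\x^+)\le f_{\mu_0}(\x)-\tfrac{G}{\beta}\left(\tfrac G2-\tfrac\epsilon{12}\right).
\]
The total decrease is at most $\Delta+2L_0\eta$, so at most $36\beta(\Delta+2L_0\eta)/\epsilon^2$ iterations have $G>\epsilon/3$. Once $G\le\epsilon/3$, the inclusion $\beta(\x-\x^+)-\hat g\in\Nc_\X(\x^+)$ gives $\res_\eta(\x^+)\le2G+\epsilon/12\le\epsilon$.
\end{proof}

\section{A multiscale zeroth-order algorithm}\label{sec:alg}
In this section we treat a normalized problem without constraints. Let $\phi:\R^n\to\R$ be $C^1$ and $1$-Lipschitz, with $\phi(\x_0)-\inf\phi\le\Gamma$. Let $1/\alpha$ be a positive integer, and suppose that every estimate made by the algorithm has error at most $\alpha$.

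We use the Erd\H{o}s--Rado theorem~\cite{ER} in the following form (see also~\cite{ALMM}). For integers $h>t\ge2$ and $\chi\ge2$, every coloring with $\chi$ colors of the $t$-subsets of a set of size at least $\exp_{t-1}(Ch\chi\log_2\chi)$ has an $h$-subset whose $t$-subsets all have one color. Put $w=\alpha^{-2}$, and let $K$ be this bound, rounded up, for
\[
t=b+1,\qquad h=3bw,\qquad \chi=(4w+1)^{b+1}.
\]
The remaining parameters are
\[
D=bK^b,\qquad N=64KD/\alpha,\qquad r_k=N^{1-2k},\qquad \rho_k=N^{-2k},\qquad s=N^{-2K-1}.
\]

Algorithm~\ref{alg} maintains a stack of open levels $0,\ldots,k$ with nested product subspaces $\{0\}=E_0\subseteq\cdots\subseteq E_k$. Let $P_j$ be the projection onto $E_j$, and let the $\xi_j$ be independent cosine perturbations with parameters $(E_j,\rho_j,D)$. Each level below the top has a stored center $c_j$. Define
\[
\phi_k(\x)=\E[\phi(\x+\xi_1+\cdots+\xi_k)],\qquad Y_k=c_k+\xi_1+\cdots+\xi_k .
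\]
For a tuple $I=(k_1,\ldots,k_b)$ with $1\le k_1<\cdots<k_b$, we take the $i$th block from level $k_i$:
\[
Y_I=\big(Y_{k_1}^{(1)},\ldots,Y_{k_b}^{(b)}\big),\qquad g(I)=\E[\nabla\phi(Y_I)].
\]

\begin{algorithm}[htb]
\caption{Multiscale smoothing in nested product subspaces}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\x=\x_0$, $k=0$, and the step counter $\tau=0$.
\LOOP
\STATE Compute an estimate $\hat g$ of $\nabla\phi_k(\x)$.
\IF{$\|P_k\hat g\|>3\alpha$}
\STATE Take a step: $\x:=\x-sP_k\hat g/\|P_k\hat g\|$ and $\tau:=\tau+1$.
\STATE Close every level $j\ge1$ for which $\tau s/r_j$ is an integer. Let $k$ be the highest level still open.
\ELSE
\STATE Set $c_k:=\x$. Compute estimates $\hat g(I)$ of $g(I)$ for all tuples $I$ with $k_b=k$. If $k=K$, stop.
\STATE Let $E_{k+1}$ be the smallest product subspace containing $E_k$ and these estimates.
\STATE Open level $k+1$ and set $k:=k+1$.
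\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Since $r_j/r_{j+1}$ is an integer, closing a level also closes all higher ones. Each estimate adds at most $b$ dimensions, so $\dim E_k\le b\binom Kb\le D$. A pass through the loop takes at most two iterations.

\begin{lemma}[{\bf Termination}]\label{lem:stop}\em
Algorithm~\ref{alg} stops within $(\Gamma+1)N^{2K+2}$ iterations. At that time, every tuple $I$ in $\{1,\ldots,K\}$ satisfies
\begin{equation}\label{eq:stack}
\|Y_I-c_0\|\le1,\qquad \|P_{k_1}\hat g(I)\|\le6\alpha,\qquad \hat g(I)\in E_j\ \text{ whenever } k_b<j\le K .
\end{equation}
\end{lemma}
\begin{proof}
We follow the value $\phi_k(\x)$ at the top level, which is never below $\inf\phi$. By Lemma~\ref{lem:cos}(i), a step lowers it by at least
\[
s\big(3\alpha-\alpha-s\pi\sqrt D/\rho_k\big)\ge\alpha s .
\]
Opening or closing level $j$ changes it by at most $\rho_j$. While the counter is at most $\tau$, level $j$ is opened at most $1+\tau s/r_j$ times. These changes therefore total at most
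\[
\sum_{j=1}^K2\rho_j\Big(1+\frac{\tau s}{r_j}\Big)\le1+\frac{2K\tau s}{N}\le1+\frac{\alpha\tau s}{2}.
\]
Hence $\tau\le2(\Gamma+1)/(\alpha s)$. There are at most $K+1$ consecutive passes without a step, so the number of iterations is at most $2(K+2)(\tau+1)\le(\Gamma+1)N^{2K+2}$.

Consider the final stack. Level $j$ was last opened at the point $c_{j-1}$. Since then, fewer than $r_j/s$ steps have been taken and the data of the lower levels have not changed. This gives the last claim in \eqref{eq:stack}, and also $\|c_j-c_{j-1}\|\le r_j$. For $k\le k_1$ it follows that
\[
\|Y_I-Y_k\|\le\sum_{j>k}(r_j+\rho_j)\le2r_{k+1}.
\]
Taking $k=0$ proves the first claim.

Now take $k=k_1$. Conditional on all the other perturbations, $Y_I$ and $Y_k$ are translates of $\xi_k$. Lemma~\ref{lem:cos}(i) gives
\[
\|P_k(g(I)-\nabla\phi_k(c_k))\|\le2\pi\sqrt D\,r_{k+1}/\rho_k\le\alpha .
\]
The test that set $c_k$ ensures $\|P_k\nabla\phi_k(c_k)\|\le4\alpha$. Adding the error of $\hat g(I)$ proves the second claim.
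\end{proof}

By \eqref{eq:stack}, $\hat g(I)$ essentially consists of directions added between levels $k_1$ and $k_b+1$. Ramsey's theorem selects levels on which these vectors average out.

\begin{lemma}[{\bf Extracting independent blocks}]\label{lem:ramsey}\em
From the final stack one can compute sets $S_1<\cdots<S_b$ of levels with the following property. If the $k_i$ are independent and uniform on the $S_i$, then $Y=Y_I$ has independent blocks, $\|Y-c_0\|\le1$, and $\|\E[\nabla\phi(Y)]\|\le9b\alpha$.
\end{lemma}
\begin{proof}
Color each $(b+1)$-subset $J$ of $\{1,\ldots,K\}$ by the list of integers
\[
\big\lfloor\alpha^{-2}\|P_j\,\hat g(J\setminus\{j\})\|^2\big\rfloor,\qquad j\in J,
\]
in increasing order of $j$. Since $\|\hat g(I)\|\le2$, there are at most $\chi$ colors. Take a homogeneous set of size $3bw$ and cut it into $bw$ consecutive triples $k^-<k<k^+$. Let $S_i$ consist of the middle elements of the $i$th run of $w$ triples.

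For $I\in\prod_iS_i$, \eqref{eq:stack} gives $P_{k_b^+}\hat g(I)=\hat g(I)$. Therefore
\[
\hat g(I)=P_{k_1^-}\hat g(I)+\sum_{i=1}^{b-1}\big(P_{k_{i+1}^-}-P_{k_i^+}\big)\hat g(I)+\sum_{i=1}^{b}\big(P_{k_i^+}-P_{k_i^-}\big)\hat g(I).
\]
The first term has norm at most $6\alpha$. The sets $I\cup\{k_i^+\}$ and $I\cup\{k_{i+1}^-\}$ have the same color, and the added element has the same rank in both. By Pythagoras' theorem, each term of the first sum thus has norm at most $\alpha$.

For fixed $i$, the $w$ projections $P_{k^+}-P_{k^-}$ with $k\in S_i$ have mutually orthogonal ranges. The mean over $I$ of the $i$th term of the second sum is then an average of $w$ orthogonal vectors of norm at most $2$. Its norm is at most $2/\sqrt w=2\alpha$. Including the estimation error, $\|\E[\nabla\phi(Y)]\|\le(3b+6)\alpha\le9b\alpha$. Finally, $Y^{(i)}$ depends only on $k_i$ and the $i$th blocks of the $\xi_j$, so the blocks of $Y$ are independent.
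\end{proof}

\section{Complexity analysis}
\subsection{An iteration bound free of the dimension}
\begin{theorem}[{\bf Dimension-free upper bound}]\label{thm:upper}\em
Let Assumption~\ref{ass} hold and $0<\epsilon<L_0$. There is a zeroth-order method that, with probability at least $2/3$, returns $\x\in\X$ and a product kernel $\mu$ such that $\dist(0,\nabla f_\mu(\x)+\Nc_\X(\x))\le\epsilon$. It uses at most
\[
\Big(1+\frac{\Delta}{L_0\eta}\Big)\exp_{b+1}\!\Big((2bL_0/\epsilon)^{Cb}\Big)
\]
iterations. Its batch size is at most $n^2$ times a factor that does not depend on $n$ or $\X$.
\end{theorem}
\begin{proof}
Let $\mu_0$ be the law of the cosine perturbation with parameters $(\R^n,\eta/3,n)$. Put $\lambda=6L_0/\eta$ and $d(\x)=\dist(\x,\X)$, and let
\[
\Psi(\x)=\min_\y\big\{2L_0\,d(\y)+\tfrac\lambda2\|\x-\y\|^2\big\}.
\]
This Moreau envelope satisfies $\Psi\ge2L_0d-L_0\eta/3$. Its gradient is $\lambda$-Lipschitz, lies in $\Nc_\X(\Pi_\X[\x])$, and has norm $\min\{\lambda d(\x),2L_0\}$. Hence $\Phi=f_{\mu_0}+\Psi$ is $C^1$ and $3L_0$-Lipschitz, and $\Phi(\x_0)-\inf_{\R^n}\Phi\le\Delta+L_0\eta$.

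Put $\rho=\epsilon/(2\lambda)\le\eta/12$. Apply Section~\ref{sec:alg} to $\phi(\x)=\Phi(\rho\x)/(3L_0\rho)$, starting at $\x_0/\rho$, with
\[
1/\alpha=\lceil54bL_0/\epsilon\rceil,\qquad \Gamma=4(\Delta+L_0\eta)/(\eta\epsilon).
\]
Abort if the iteration bound of Lemma~\ref{lem:stop} is exceeded. The number of estimates is then bounded independently of $n$. Lemma~\ref{lem:cos}(ii) supplies them with the stated batch size and probability, after adding the known, bounded term $\nabla\Psi(Y)$ to each sample.

Undoing the scaling, Lemma~\ref{lem:ramsey} gives a point $c$ and a random vector $Y$ with independent blocks such that $\|Y-c\|\le\rho$ and $\|\E[\nabla\Phi(Y)]\|\le\epsilon/2$. Consequently,
\[
\big\|\E[\nabla f_{\mu_0}(Y)]+\nabla\Psi(c)\big\|\le\epsilon/2+\lambda\rho=\epsilon .
\]
In particular $\|\nabla\Psi(c)\|<2L_0$, so $d(c)\le\eta/3$. Return $\x=\Pi_\X[c]$ and the law $\mu$ of $Y+u-\x$, where $u\sim\mu_0$ is independent of $Y$. This is a product kernel on $\eta\Ball$, with $\nabla f_\mu(\x)=\E[\nabla f_{\mu_0}(Y)]$ and $\nabla\Psi(c)\in\Nc_\X(\x)$.

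The iteration count follows from Lemma~\ref{lem:stop}, because $K\le\exp_b((2bL_0/\epsilon)^{Cb})$ and $N^{2K+2}\le2^{K^3}$.
\end{proof}

\subsection{Hidden chains}
For the lower bounds, $\X=\R^n$ and $\x_0=0$. We call $f$ {\em admissible} if it is $L_0$-Lipschitz and $f(0)-\inf f\le L_0\eta$. Both bounds come from functions of the following kind.

\begin{definition}[{\bf Chains}]\em
Let $A\ge4$ and $\Lambda\ge1\ge\kappa>0$. A function $H$ of $z=(z^{(1)},\ldots,z^{(b)})\in(\R^T)^b$ is a $(T,A,\Lambda,\kappa)$-chain if the following hold.

\noindent(C1) $H$ is nondecreasing in each coordinate, is $\Lambda$-Lipschitz for the maximum norm, and is unchanged when coordinates are clipped to $[-A,A]$.

\noindent(C2) For $1\le k\le T$, if $|z_t^{(i)}|<1$ for all $i$ and all $t\ge k$, then $H(z)$ is unchanged when the coordinates with $t>k$ are set to zero.

\noindent(C3) If $z$ is an absolutely continuous random vector with independent blocks and $|z_T^{(i)}|\le A/2$ for all $i$, then $\E[\partial H/\partial z_t^{(i)}]\ge\kappa$ for some pair $(i,t)$.
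\end{definition}

\begin{lemma}[{\bf From chains to lower bounds}]\label{lem:hide}\em
Suppose a $(T,A,\Lambda,\kappa)$-chain exists. Put $R=24\Lambda Am/\kappa$, and assume that
\begin{equation}\label{eq:dim}
n_i\ge T+2R^2\ln(4bQT^2)\qquad\text{for all } i .
\end{equation}
For every method with batch size $Q$ and at most $T-1$ iterations, there is an admissible $f$ on which the output satisfies $\res_{\eta,m}(\x)\ge\kappa L_0/(8\Lambda\sqrt m)$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Let $U_i\in\R^{n_i\times T}$ be independent, uniformly distributed matrices with orthonormal columns. With $U=\operatorname{diag}(U_1,\ldots,U_b)$, put
\[
z(\x)=U^T\Pi_{R\Ball}[\x],\qquad F(\x)=-H(z(\x))+3\Lambda\big[\|\x\|-R/2\big]_+ .
\]
By (C1), $F$ is $4\Lambda$-Lipschitz and $F(0)-\inf F\le\Lambda A$. Thus $f(\x)=\frac{L_0\eta}{\Lambda A}F\big(\frac{A\x}{4\eta}\big)$ is admissible. It suffices to prove the bound $\kappa/(2\sqrt m)$ for $F$ and kernels of radius $A/4$.

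\smallskip
\noindent{\em Step 1: the last coordinates stay small.} Let $F^k$ be obtained from $F$ by setting to zero the columns of index greater than $k$ in every $U_i$. Run the method with iteration $k$ answered by $F^k$, and regard its output as a query of iteration $T$.

The queries of iteration $k$ depend only on the method's random bits and the columns of index less than $k$. Given these, each other column of $U_i$ is uniform on the unit sphere of a subspace of dimension at least $n_i-T$. By concentration on the sphere~\cite{Ball}, its inner product with a fixed vector of norm at most $R$ has absolute value at least $1$ with probability at most $2\exp(-(n_i-T)/(2R^2))$.

A union bound and \eqref{eq:dim} show that, with probability at least $1/2$, every query $\x$ of every iteration $k$ has $|z_t^{(i)}(\x)|<1$ for all $i$ and all $t\ge k$. On this event, (C2) gives $F=F^k$ near each such query. The run then coincides with the run on $F$, and its output satisfies $|z_T^{(i)}(\x)|<1$ for all $i$. Fix a $U$ for which the output has this property with probability at least $1/2$.

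\smallskip
\noindent{\em Step 2: such an output is not stationary.} Let $\mu=\sum_{j\le m}w_j\mu_j$ be a mixture of product kernels of radius $A/4$, and let $\y$ range over the ball of that radius about $\x$. If $\|\x\|>R/2+A/4$, then $\|\y\|>R/2$ and $\y^T\x\ge\frac23\|\y\|\|\x\|$. Hence $\nabla F(\y)^T\x/\|\x\|\ge2\Lambda-\Lambda$ almost everywhere, and $\|\nabla F_\mu(\x)\|\ge\Lambda\ge\kappa$.

Otherwise $\|\y\|<R$, so $z(\y)=U^T\y$ and $|z_T^{(i)}(\y)|\le1+A/4\le A/2$. For each $j$, (C3) provides a coordinate $v_j$ of $z$ whose partial derivative has mean at least $\kappa$ under $\mu_j$. Put $d=\sum_jw_je_{v_j}$, so that $\|d\|_1=1$ and $\|d\|^2\ge1/m$. Since $H$ is monotone, $\E_\mu[\nabla H]\ge\kappa d$ coordinatewise.

By the clipping property in (C1), $|z_{v_j}|\le A$ somewhere in the ball, and so $|z_{v_j}|\le2A$ throughout it. The derivative of the radial term of $F$ along $Ud$ is therefore at most $12\Lambda A/R=\kappa/(2m)$. We obtain
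\[
-\nabla F_\mu(\x)^TUd\ \ge\ \kappa\|d\|^2-\frac{\kappa}{2m}\ \ge\ \frac\kappa2\|d\|^2 ,
\]
and hence $\|\nabla F_\mu(\x)\|\ge\kappa/(2\sqrt m)$.
\end{proof}

In both constructions below, each block reports a position along the chain, and $H$ has a slope in a coordinate lying between the reported positions or just after them. A correlated kernel can make all blocks report the same random position, which spreads this slope over many coordinates. Independent reports tend to fall on both sides of a fixed position, and this concentrates the slope.

\subsection{Two blocks}
\begin{lemma}[{\bf A long chain for two blocks}]\label{lem:tree}\em
For $b=2$ and integers $B\ge2$ and $q\ge1$, there is a chain with
\[
T=B^q,\qquad A=16(9B)^q,\qquad\Lambda=4Bq,\qquad\kappa=1/(16Bq).
\]
\end{lemma}
\begin{proof}
{\em Construction.} For $v\in\{1,\ldots,T\}$, let the level $\ell(v)$ be the largest $\ell$ such that $B^\ell$ divides $v$. Put $a_\ell=8(9B)^\ell$ and
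\[
\sigma_v(s)=\clip(s,2a_{\ell(v)})-\clip(s,1),\qquad \chi_v(s)=\min\big\{1,[\,|s|/a_{\ell(v)}-1]_+\big\}.
\]
Given $z$, mark each index $v<T$ in block $i$ independently with probability $\chi_v(z_v^{(i)})$.

Each block performs a walk that starts at $p=0$. For $\ell=q-1,\ldots,0$, it visits the indices $p+jB^\ell$ with $1\le j<B$, and moves $p$ to the largest marked one among them, if there is one. Let $p_i\le T-1$ be the final position of block $i$. Let $V_i$ consist of its visited indices together with $T$, so that $|V_i|\le Bq$.

Write $p^-=\min_ip_i$ and $p^+=\max_ip_i$, and let $i^*$ be the first block attaining $p^-$. Let $v^*$ be the first integer of maximal level in $(p^-,p^++1]$. Define
\begin{equation}\label{eq:tree}
H(z)=\E\Big[\sum_{i=1}^2\sum_{v\in V_i}\sigma_v\big(z_v^{(i)}\big)+\clip\big(z_{v^*}^{(i^*)},1\big)\Big],
\end{equation}
where the expectation is over the marks. This is a polynomial in finitely many bounded Lipschitz functions, so it is Lipschitz.

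Suppose $v^*<T$ and $\ell=\ell(v^*)$. The interval $(p^-,p^++1]$ contains no multiple of $B^{\ell+1}$. Thus, for every integer $t\in[p^-,p^+]$,
\begin{equation}\label{eq:label}
v^*=B^{\ell+1}\lfloor t/B^{\ell+1}\rfloor+jB^\ell\qquad\text{for some } 1\le j<B .
\end{equation}
With $t=p^-$, this shows that block $i^*$ visits $v^*$. Since $v^*>p^-$, the index $v^*$ is unmarked in that block.

\smallskip
\noindent{\em Derivatives.} Fix $(i,v)$, and put $\ell=\ell(v)$ and $s=z_v^{(i)}$. Let
\[
\pi_{iv}=\Prob(v\in V_i),\qquad \pi^*_{iv}=\Prob\big((i^*,v^*)=(i,v)\big)\le\pi_{iv}.
\]
For $|s|\notin\{1,a_\ell,2a_\ell\}$,
\[
\frac{\partial H}{\partial z_v^{(i)}}=\pi_{iv}\mathbf 1_{\{1<|s|<2a_\ell\}}+\pi^*_{iv}\mathbf 1_{\{|s|<1\}}+\chi_v'(s)\,\delta_{iv}.
\]
Here $\delta_{iv}$ is the expected change of the bracket in \eqref{eq:tree} when $v$ is switched from unmarked to marked in block $i$, and $\delta_{iT}=0$.

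Whether $v\in V_i$ is decided by marks of higher level, and the switch has no effect unless $v\in V_i$. In that case it affects only the last term and the terms of block $i$ with level below $\ell$. Hence
\[
|\delta_{iv}|\le\pi_{iv}\Big(2+4B\sum_{\ell'<\ell}a_{\ell'}\Big)\le\pi_{iv}\,a_\ell/2 .
\]
Now $|\chi_v'(s)|$ equals $1/a_\ell$ for $a_\ell<|s|<2a_\ell$ and vanishes elsewhere. So the third term is at most half the first in absolute value. Almost everywhere,
\begin{equation}\label{eq:deriv}
\tfrac12\pi^*_{iv}\mathbf 1_{\{|s|<2a_\ell\}}\le\frac{\partial H}{\partial z_v^{(i)}}\le\tfrac32\pi_{iv}+\pi^*_{iv}.
\end{equation}

\smallskip
\noindent{\em The chain properties.} By \eqref{eq:deriv}, $H$ is monotone and $\|\nabla H\|_1\le3Bq+1\le\Lambda$. Clipping at $A=2a_q$ changes none of the ingredients of $H$. This proves (C1).

Under the hypothesis of (C2), the indices $v\ge k$ are unmarked and have $\sigma_v=0$. Each $p_i$ is zero or a marked index, so $p^+\le k-1$ and $v^*\le k$. This proves (C2).

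Let $z$ be as in (C3). The indicator in \eqref{eq:deriv} can then be dropped. For $v=T$ it equals $1$. For $v<T$, if $|s|\ge2a_\ell$, then $v$ is surely marked and $\pi^*_{iv}=0$.

Over the randomness of both $z$ and the marks, $p_1$ and $p_2$ are independent. Choose an integer median of each and let $t$ be the smaller one. Then $\Prob(p^-\le t\le p^+)\ge1/4$. On this event, \eqref{eq:label} confines $(i^*,v^*)$ to a fixed set of at most $2Bq$ pairs, including those with $v^*=T$. One pair therefore has $\E[\pi^*_{iv}]\ge1/(8Bq)$, and \eqref{eq:deriv} gives (C3).
\end{proof}

\begin{theorem}[{\bf The exponent $1/2$ is optimal}]\label{thm:sqrt}\em
For every $\gamma\in(0,1/2)$ there are $c_\gamma>0$ and $n_\gamma$ with the following property. Let $n\ge n_\gamma$, and suppose the blocks can be divided into two groups, each of total dimension at least $n/3$. For every method with batch size $Q\le\exp(n^{\gamma/2})$ and at most $n^{1/2-\gamma}$ iterations, there is an admissible $f$ on which the output satisfies
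\[
\res_\eta(\x)>c_\gamma L_0/\ln^2n
\]
with probability at least $1/2$.
\end{theorem}
\begin{proof}
Merging blocks enlarges the class of product kernels, so we may assume $b=2$. Fix $B$ so large that
\[
\frac{\ln B}{\ln(9B)}\cdot\frac{1-\gamma}{2}>\frac12-\gamma ,
\]
and let $q$ be the largest integer with $(9B)^q\le n^{(1-\gamma)/2}$. For large $n$, the chain of Lemma~\ref{lem:tree} has $n^{1/2-\gamma}+1\le T\le\sqrt n$. Moreover $q\le\ln n$, and with $m=1$ we have $R^2=\mathcal O(B^4n^{1-\gamma}\ln^4n)$. The right side of \eqref{eq:dim} is thus $o(n)$. Lemma~\ref{lem:hide} gives $\res_\eta(\x)\ge L_0/(512B^2q^2)$, and we may take $c_\gamma=1/(513B^2)$.
\end{proof}

\subsection{Many blocks}
Two independent reports in a range of size $T$ determine a position between them that takes some fixed value with probability at least of order $1/\log T$. Each further report adds a logarithm.

\begin{lemma}[{\bf A predictable interior point}]\label{lem:interior}\em
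Let $k\ge1$ be an integer, and put $T_1=k+2$ and $T_{b+1}=2^{T_b-1}$. For every $b\ge1$ there is a randomized rule that maps $p\in\{0,\ldots,T_b-1\}^b$ to an integer in $[\min_ip_i,\max_ip_i]$ and has the following property. Whenever $p_1,\ldots,p_b$ are independent, some fixed value is returned with probability at least $(6b)^{-2b}/(k+2)$. Moreover, $T_b\ge\exp_{b-1}(k)+2$.
\end{lemma}
\begin{proof}
The bound on $T_b$ follows by induction. We prove the main claim with the probability $\theta_b$ given by $\theta_1=1/(k+2)$ and $\theta_{b+1}=\theta_b/(32b(b+1))$, which is at least the stated one. For $b=1$, return $p_1$.

Suppose the rule for $b$ inputs is given. A dyadic interval of level $\ell$ is a set $\{j2^\ell,\ldots,(j+1)2^\ell-1\}$. Let $\lev(u,v)\in\{0,\ldots,T_b-1\}$ be the least level of a dyadic interval containing both $u$ and $v$. On $b+1$ inputs, choose an index $i$ uniformly and toss a fair coin.
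\begin{itemize}
\item On heads, return $p_i$.
\item On tails, apply the given rule to $(\lev(p_i,p_j))_{j\ne i}$ and call the result $\ell$. If $\ell=0$, return $p_i$. Otherwise let $J$ be the dyadic interval of level $\ell-1$ containing $p_i$, and return an endpoint of $J$ that lies in $[\min p,\max p]$.
\end{itemize}
Such an endpoint exists, because $\ell\le\max_j\lev(p_i,p_j)$ forces some $p_j$ to lie outside $J$.

Now let the inputs be independent. Take a dyadic interval $J_0$ of least level $\ell_0$ such that $\Prob(p_i\in J_0)\ge1/(4b)$ for some $i$, and fix this $i$. If $\ell_0=0$, the element of $J_0$ is returned with probability at least $1/(8b(b+1))\ge\theta_{b+1}$.

If $\ell_0\ge1$, minimality gives $\Prob(p_j\in J_0)<1/(2b)$ for every $j$. The event that $p_i\in J_0$ and $p_j\notin J_0$ for all $j\ne i$ thus has probability at least $1/(8b)$. Conditional on this event, $\lev(p_i,p_j)$ exceeds $\ell_0$ and depends only on $p_j$, so these $b$ levels are independent.

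By induction, the given rule returns a fixed $\ell>\ell_0$ on them with conditional probability at least $\theta_b$. The interval $J$ is then the fixed interval of level $\ell-1$ containing $J_0$. One of its two endpoints is returned with overall probability at least
\[
\frac1{2(b+1)}\cdot\frac1{8b}\cdot\theta_b\cdot\frac12=\theta_{b+1}.\qedhere
\]
\end{proof}

\begin{lemma}[{\bf A chain of tower length}]\label{lem:towerchain}\em
For integers $b,k\ge1$ there is a chain with
\[
T=T_b,\qquad A=2^T,\qquad\Lambda=28b,\qquad\kappa=\frac{(6b)^{-2b}}{b(k+2)} .
\]
\end{lemma}
\begin{proof}
{\em Construction.} Shift the rule of Lemma~\ref{lem:interior} to $\{1,\ldots,T\}$, and let $\psi(t\mid p)$ be the probability that it returns $t$ on input $p$. Let $i(p)$ be the first index attaining $\min p$. Define
\[
w_p(z)=\sum_t\psi(t\mid p)\,\clip\big(z_t^{(i(p))},2^{\min p}\big).
\]
For $M\in[1,2^T]^b$, let $W(M,z)=\E[w_p(z)]$, where
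\[
p_i=\min\big\{T,\lfloor\log_2M_i+\zeta_i\rfloor+1\big\}
\]
and the $\zeta_i$ are independent and uniform on $[0,1)$. Finally, put
\[
M_i^\pm(z)=\max\Big\{1,\ \max_t\min\{2^t,\pm z_t^{(i)}\}\Big\},\qquad M_i(z)=\max\{M_i^+(z),M_i^-(z)\},
\]
\[
H(z)=9\sum_{i=1}^b\big(M_i^+(z)-M_i^-(z)\big)+W(M(z),z).
\]

\smallskip
\noindent{\em Property (C1).} Suppose $2^a<M_i<2^{a+1}$ for an integer $a$. If $a=T-1$, then $p_i=T$. Otherwise $p_i$ equals $a+2$ with probability $\log_2M_i-a$ and equals $a+1$ with the remaining probability. Since $|w_p|\le2^{p_i}$,
\[
\Big|\frac{\partial W}{\partial M_i}\Big|\le\frac{2^{a+1}+2^{a+2}}{M_i\ln2}<9 .
\]
The continuous function $W$ is therefore $9$-Lipschitz in each $M_i$. In $z$, it is nondecreasing and $1$-Lipschitz for the maximum norm. The functions $M_i^\pm$ and $M_i$ are also $1$-Lipschitz for that norm, so $H$ has Lipschitz constant at most $27b+1\le\Lambda$. Clipping at $A$ leaves $H$ unchanged.

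Let $z'$ arise from $z$ by increasing one coordinate of block $i$. Then $M_i^+$ does not decrease, $M_i^-$ does not increase, and $M_i$ changes by at most the increase of $M_i^+-M_i^-$. It follows that
\begin{equation}\label{eq:mono}
H(z')-H(z)\ge W(M(z),z')-W(M(z),z)\ge0 .
\end{equation}

\smallskip
\noindent{\em Property (C2).} Suppose all coordinates of index $t\ge j$ have absolute value below $1$. They do not affect $M_i^\pm$, and $M_i\le2^{j-1}$. Thus $p_i\le j$ for every $i$, and $\psi(t\mid p)=0$ for $t>j$. So $H(z)$ is unchanged when the coordinates with $t>j$ are set to zero.

\smallskip
\noindent{\em Property (C3).} Suppose $|z_T^{(i)}|\le A/2$ for all $i$. Then $M_i\le2^{T-1}$, the truncation in $p_i$ has no effect, and $M_i<2^{p_i}$. If $i=i(p)$ and $\psi(t\mid p)>0$, then $t\ge p_i$ and
\[
\min\{2^t,|z_t^{(i)}|\}\le M_i<2^{p_i}\le2^t .
\]
Hence $|z_t^{(i)}|<2^{\min p}$, and every clip that contributes to $W$ is strictly inside its linear range. By \eqref{eq:mono}, wherever $H$ is differentiable,
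\[
\sum_{i=1}^b\frac{\partial H}{\partial z_t^{(i)}}(z)\ge\E\big[\psi(t\mid p)\,\big|\,z\big]\qquad\text{for every } t .
\]
If $z$ has independent blocks, then the $p_i$ are independent. Lemma~\ref{lem:interior} provides a $t$ for which the right side has mean at least $b\kappa$. One of the $b$ terms on the left then has mean at least $\kappa$.
\end{proof}

\begin{theorem}[{\bf Tower lower bound}]\label{thm:tower}\em
Let $b\ge2$ and $m\ge1$, and suppose that
\[
k\triangleq\Big\lfloor\frac{L_0}{(6b)^{4b}\sqrt m\,\epsilon}\Big\rfloor\ge1 .
\]
There is a number $n^*$, depending only on $b$, $k$, and $m$, such that the following holds whenever $n_i\ge n^*\ln(2Q)$ for all $i$. For every method with batch size $Q$ and at most $\exp_{b-1}(k)$ iterations, there is an admissible $f$ on which the output satisfies $\res_{\eta,m}(\x)>\epsilon$ with probability at least $1/2$.
\end{theorem}
\begin{proof}
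Apply Lemma~\ref{lem:hide} to the chain of Lemma~\ref{lem:towerchain}, with $n^*$ large enough for \eqref{eq:dim}. We have $T-1\ge\exp_{b-1}(k)$. Since $k+2\le3k$ and $672b^2<(6b)^{2b}$,
\[
\frac{\kappa L_0}{8\Lambda\sqrt m}\ge\frac{L_0}{672b^2(6b)^{2b}k\sqrt m}>\frac{L_0}{(6b)^{4b}k\sqrt m}\ge\epsilon .\qedhere
\]
\end{proof}

\begin{remark}\em
(i) For blocks of equal dimension and batch sizes polynomial in $n$, the condition in Theorem~\ref{thm:tower} holds for all large $n$. This includes the batches of Theorem~\ref{thm:upper}. For $\Delta=L_0\eta$, the two theorems therefore bound the same dimension-free iteration complexity. They leave a gap of two in the height of the tower.

(ii) Theorem~\ref{thm:tower} also measures how much shared randomness is needed. For $\X=\R^n$, run the method of~\cite{CMO} with mini-batches on a fixed product smoothing, in the manner of~\cite{KS24}. In a polynomial, dimension-free number of iterations, it returns $\mathcal O(L_0^2/\epsilon^2)$ nearby points whose smoothed gradients have a small average. This is a mixture of $m=\mathcal O(L_0^2/\epsilon^2)$ product kernels. For $m\le(L_0/\epsilon)^{2-\gamma}$ and small $\epsilon$, Theorem~\ref{thm:tower} still gives a tower of height $b-1$ in $(L_0/\epsilon)^{\gamma/2}$. The exponent $2$ is thus the threshold.

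(iii) The uniform law on a ball, used in~\cite{SY}, is not itself a product kernel. Its blockwise version, with one ball per block, is one. So is any coordinatewise smoothing supported in $\eta\Ball$.
\end{remark}

\section{Concluding remarks}
Polynomial, dimension-free guarantees for Goldstein stationarity rely on correlation between the blocks of the perturbation. With two independent blocks of comparable dimension, polynomial batches, and accuracy a small multiple of $L_0/\ln^2n$, no choice of smoothing improves the exponent in the factor $\sqrt n$ paid by a fixed one. At fixed accuracy the dimension can be removed from the iteration count, but only at the cost of a tower whose height is between $b-1$ and $b+1$. Two questions remain open: the exact height of this tower, and the optimal total number of function evaluations as opposed to iterations.

\begin{thebibliography}{99}
\bibitem{ALMM} N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. In {\em STOC}, 2019.
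\bibitem{Bab} Y. Babichenko. Query complexity of approximate Nash equilibria. {\em J. ACM}, 63(4), 2016.
\bibitem{Ball} K. Ball. An elementary introduction to modern convex geometry. In {\em Flavors of Geometry}. Cambridge University Press, 1997.
\bibitem{BNSV} M. Bun, K. Nissim, U. Stemmer, and S. Vadhan. Differentially private release and learning of threshold functions. In {\em FOCS}, 2015.
\bibitem{BK} G. Buzaglo and G. Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. {\em Math. Program.}, 184, 2020.
\bibitem{CMO} A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In {\em ICML}, 2023.
\bibitem{ER} P. Erd\H{o}s and R. Rado. Combinatorial theorems on classifications of subsets of a given set. {\em Proc. London Math. Soc.} (3), 2, 1952.
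\bibitem{Gold} A. A. Goldstein. Optimization of Lipschitz continuous functions. {\em Math. Program.}, 13, 1977.
\bibitem{GE} {\em Goldstein equilibrium for two-player Lipschitz games: Theory and certification}. Preprint, arXiv:2612.42792.
\bibitem{ILPS} R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. In {\em STOC}, 2022.
\bibitem{Jordan} M. I. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. In {\em COLT}, 2023.
\bibitem{K26} G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
\bibitem{KS22} G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. {\em J. Mach. Learn. Res.}, 23, 2022.
\bibitem{KS24} G. Kornowski and O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. {\em J. Mach. Learn. Res.}, 25, 2024.
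\bibitem{LZJ} T. Lin, Z. Zheng, and M. I. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. In {\em NeurIPS}, 2022.
\bibitem{Nem} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. {\em J. Complexity}, 10, 1994.
\bibitem{NS} Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. {\em Found. Comput. Math.}, 17, 2017.
\bibitem{SY} U. V. Shanbhag and F. Yousefian. Zeroth-order randomized block methods for constrained minimization of expectation-valued Lipschitz continuous functions. arXiv:2107.07174, 2021.
\bibitem{WCS} M. Wang, P. Chakraborty, and U. V. Shanbhag. Complexity guarantees for zeroth-order methods via exponentially-shifted Gaussian smoothing: Mitigating dimension-dependence and incorporating decision-dependence. arXiv:2604.15525, 2026.
\bibitem{XY} Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
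\bibitem{Xiao} Z. Xiao. Potentiality-based smoothed randomized stochastic gradient schemes for solving nonconvex nonsmooth games under uncertainty. arXiv:2602.19325, 2026.
\bibitem{Zhang} J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. In {\em ICML}, 2020.
\end{thebibliography}

\end{document}
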